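# Reducing Nonseparable Convex Programs with Network Constraints to Sublinearly Many Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang (1988) stated that a convex program with N variables and tree constraints reduces to at most N box-constrained subproblems. We show that, for nonseparable objectives, every deterministic procedure using only his subproblems needs Ω(N^{4/3}/log N) of them in the worst case. We then obtain a sublinear count by allowing larger subproblems. For any differentiable convex objective, any network of order constraints with finite bounds, and any fixed ε > 0, an exact optimum is found from O(N log log N/log N) box-constrained convex subproblems. Each has O(N^{2+ε}) variables and an objective that is an explicit transform of the original one. For deterministic procedures using such subproblems, this count is optimal up to the factor log log N, even on a chain. The reduction extends to all polytopes. The results count subproblems only, and no polynomial bound is claimed for the work of selecting them.

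## 1. Introduction

Let X be a nonempty polytope in ℝ^N, N ≥ 2, given by m linear inequalities. Let f be convex and differentiable on ℝ^N. We study the program

$$\text{(P)}\qquad \text{Min } f(x)\quad \text{st } x\in X .$$

Problem (P) has *network constraints* if X is given by finite bounds $l_i\le x_i\le u_i$ and by $x_i\le x_j$ for the arcs (i,j) of a directed graph. Tree constraints and chain constraints are special cases.

For trees, Tang (1988) uses what we call *contraction subproblems*. They keep the bounds, turn some arc constraints into equalities, and drop the other arcs. His procedure contracts one violated arc at a time, and is stated to solve (P) with at most N subproblems for every strictly convex f.

In that generality the statement fails. Take $x_1\le x_2\le x_3$, bounds ±5, and

$$f(x)=x_1^2+(x_2-x_1+2)^2+(x_3-2x_2+x_1-1)^2 .$$

The first subproblem returns (0,−2,−3), and the procedure imposes $x_2=x_3$. The optimum is (0,0,1). Theorem 2(b) below shows that no other deterministic choice of contractions restores the bound N.

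We therefore use a wider subproblem. Choose points $v_1,\dots,v_M$ and a number γ such that f ≥ γ+1 on their convex hull. For nonzero ξ ≥ 0 put $\sigma=\sum\xi_i$ and $x(\xi)=\sigma^{-1}\sum\xi_iv_i$. With h(0) = 0, the subproblem is

$$\text{(S)}\qquad \text{Min } h(\xi)=\tfrac12\sigma^2\big(f(x(\xi))-\gamma\big)^2-\sigma\quad \text{st } 0\le\xi_i\le1,\ \ i=1,\dots,M.$$

This is a differentiable convex program with box constraints only, and solving it minimizes f over the convex hull of the $v_i$. Logarithms below are to base 2.

**Theorem 1.** For each integer k ≥ 64 there is a deterministic procedure that finds an exact optimal solution of (P) by solving

$$O\!\left(1+\frac{N\,[\log(2m/N)+\log\log 4N]}{\log k}\right)$$

subproblems (S), each with O(kN² log(kN)) variables. For network constraints the term log(2m/N) can be omitted, whatever the number of arcs. The constants are absolute. Outside the subproblems, f and ∇f are evaluated only at one starting point and at the points the subproblems return.

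Taking k of order $N^{\varepsilon/2}$ gives the bound in the abstract. The count does not depend on the conditioning of f or on the numerical data of X. Strict convexity is not required.

For the lower bounds, a procedure learns about f only by naming a set Q and receiving a minimizer y of f on Q, together with f(y) and ∇f(y).

**Theorem 2.** Consider deterministic procedures that solve (P) for every differentiable strictly convex f.

(a) Let N be even and q ≥ 3 odd. Suppose each Q is the convex hull of at most M points, or an affine image of a bounded box of any dimension. On some polytope with qN/2 facets, at least $\lfloor N/(2\lfloor\log_qM\rfloor+2)\rfloor$ subproblems are needed in the worst case. For q = 3 this polytope is given by chain constraints.

(b) If only contraction subproblems are used, Ω(N^{4/3}/log N) are needed in the worst case on some chain.

Thus subproblems (S) of polynomial size cannot do better than order N/log N on a chain. For general polytopes, Theorems 1 and 2(a) agree up to a constant factor when q ≥ log N and M ≥ max(q, N³).

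Earlier work on order constraints mostly concerns separable f. The journal version of Tang's paper (1990) assumes separability. Jackson and Roundy (1991) treat arbitrarily directed trees, and Hochbaum and Queyranne (2003) treat networks. For general f, the reduction of Geoffrion (1967) and the simplicial decomposition of von Hohenbalken (1977) are finite, but come with no polynomial count.

The closest work is the reweighting method of Clarkson (1995), with the larger multipliers of Assadi, Karpov and Zhang (2019). Applied to the vertices of X, of which a chain can already have exponentially many, it gives a bound of order N²/log k with subproblems like ours. We use the same reweighting loop. The saving of nearly a factor N comes from Propositions 2 and 3, which supply better objects to reweight than vertices. We know of no earlier valid linear or sublinear count for general f.

Section 2 describes applications. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 discusses what remains open.

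## 2. Applications of problem (P)

### 2.1 One product

In the lot-size, capacity and quality models of Tang (1988), the feasible set has the form $a\le x_1\le\dots\le x_N\le b$. This is a simplex, so one subproblem (S) with N+1 variables suffices. With different bounds in different periods, the feasible set can have exponentially many vertices, and Theorem 1 becomes relevant.

### 2.2 Several products with a shared resource

Let $x_{a,t}$ be the cumulative output of item a through period t in an assembly system. Then $x_{a,t-1}\le x_{a,t}$, and $x_{a,t}\le x_{b,t}$ if each unit of a uses one unit of b. A shared workforce contributes convex costs $p_t\big(\sum_a(x_{a,t}-x_{a,t-1})\big)$. The constraints form a network and the objective is not separable. With bounded outputs, Theorem 1 gives a sublinear count. It still does so after one budget inequality per period is added, since m remains O(N).

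## 3. Convex program with linear constraints (P)

Throughout this section n = N+1. We begin with the subproblem, which rests on the standard perspective construction.

**Proposition 1.** The function h is convex and differentiable on the box. Every minimizer ξ of (S) is nonzero, and x(ξ) minimizes f over the convex hull of $v_1,\dots,v_M$.

**Proof:** The function σ(f(x(ξ))−γ), taken to be 0 at ξ = 0, is nonnegative, positively homogeneous and subadditive on the orthant. Its square is therefore convex. The square is differentiable away from 0 and is O(|ξ|²) at 0.

Fix x = x(ξ) and put a = f(x)−γ ≥ 1. The least value of a²σ²/2−σ is −1/(2a²). It is attained at σ = 1/a² ≤ 1, hence within the box. This value is negative and strictly increasing in f(x). ∎

### 3.1 A family of simplices

A *D-family* for X is a nonempty finite list 𝓕 of simplices contained in X, of any dimensions and with repetitions allowed, that has the following property. For each z ∈ X there is a sublist $\mathcal F_z$ with $|\mathcal F_z|\ge|\mathcal F|/D$, such that every open halfspace containing z meets at least one third of the members of $\mathcal F_z$.

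The members of $\mathcal F_z$ need not contain z. This is what allows D to be small.

**Proposition 2.** X has a D-family with log D = O(N[log(2m/N) + log log 4N]).

The proof groups coordinates by scale, in the spirit of the layers of Vavasis and Ye (1996). It uses two known tools.

* *Vaaler's theorem* (1979). Every section of the cube $[-\frac12,\frac12]^r$ by a d-dimensional linear subspace has d-dimensional volume at least 1.
* *A counting principle*, essentially Fredman's argument for set maxima (see Graham, Yao and Yao (1980)). Suppose each object in a fixed ordered list has weight $c\prod_j z_j^{b_j}$, where c and b depend on the object but not on z > 0. The first object of maximum weight is also the first object with largest c among those sharing its vector b. Hence it is determined by b.

**Proof:** The cone K generated by X×{1} contains no line and is given by m+1 homogeneous inequalities $s_e(u)\ge0$. Identify each x ∈ X with (x,1). Put

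$$\beta=\sum_{i\le n}\binom{m+1+n}{i},\qquad \delta=\frac1{6n}.$$

Then log β = O(N log(2m/N)). Fix z ∈ X.

*(a) Coordinates.* Let $R=\{e:s_e(z)>0\}$. Let L be the common kernel of the remaining forms, and d = dim L. The forms in R have rank d on L. Choose B ⊂ R of size d so that the forms $s_j/s_j(z)$, j ∈ B, have the largest absolute determinant on L.

Use $u_j=s_j(u)$, j ∈ B, as coordinates on L, and write $s_e(u)=\sum_j a_{ej}u_j$. The matrix $A=(a_{ej}z_j/s_e(z))_{e\in R,\,j\in B}$ contains the identity, and all its d×d minors have absolute value at most 1. Exchanging one row gives the first inequality below, and the Cauchy–Binet formula gives the second:

$$|a_{ej}|z_j\le s_e(z),\qquad \det(A^TA)\le\beta. \tag{1}$$

*(b) The type of z.* In the next two choices, break ties by orders that do not depend on z.

Choose π: R → B to maximize $\prod_e|a_{e\pi(e)}|z_{\pi(e)}$. Thus π selects a term of largest absolute value in each row, and π(i) = i for i ∈ B. For distinct i, j ∈ B put

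$$\kappa_{ij}=\max\{|a_{ej}/a_{ei}|:\pi(e)=i\},\qquad \rho_{ij}=\kappa_{ij}z_j/z_i\le1 .$$

Among sets of arcs on B that form a forest when directions are ignored, choose Φ to maximize $\prod_{(i,j)\in\Phi}(\rho_{ij}/\delta)$. The empty product is 1. Deleting or adding one arc shows that

$$\rho_{ij}\ge\delta\ \text{ on }\Phi,\qquad \rho_{ij}\le\delta\ \text{ if } i,j \text{ lie in different components of }\Phi. \tag{2}$$

Let $\zeta_j$ be the integer power of 2 with $\zeta_j\le z_j<2\zeta_j$. For each component C put $\lambda_C=\zeta_{\min C}$, and put $\omega_j=\zeta_j/\lambda_C$ for j ∈ C. The *type* of z is τ = (L, B, π, Φ, ω). It does not record the scales $\lambda_C$.

We count the types. There are at most β choices of L, which determines R, and at most β choices of B. By the counting principle, π is then determined by the numbers $|\pi^{-1}(j)|$, which leaves at most β choices. Given π, the same principle shows that Φ is determined by its in-degrees and out-degrees. This leaves at most $\binom{2n}{n}^2\le16^n$ choices.

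For (i,j) ∈ Φ, (2) gives $\delta/2<\kappa_{ij}\zeta_j/\zeta_i<2$. So $\zeta_j/\zeta_i$ has at most log(48n) possible values, and these ratios determine ω. The number of types is therefore at most

$$\beta^3\,(16\log 48n)^n. \tag{3}$$

*(c) The simplices.* Take a type τ and $y\in[0,3]^B$. For each component C, let $p_C\in L$ have coordinates $\omega_jy_j$ on C and 0 elsewhere. If $s_e(p_C)>0$ whenever π(e) ∈ C, define a matrix Γ with zero diagonal by

$$\Gamma_{CC'}=\max_{e:\,\pi(e)\in C}\frac{|s_e(p_{C'})|}{s_e(p_C)}\qquad(C'\ne C).$$

Call (τ,y) *admissible* if Γ is defined and has spectral radius less than 1. Then $(I-\Gamma)^{-1}$ exists and is nonnegative. The $p_C$ are linearly independent, so

$$G(\tau,y)=\Big\{\sum_C\alpha_Cp_C:\ (I-\Gamma)\alpha\ge0\Big\}$$

is a simplicial cone, and its coefficient vectors α are nonnegative. For π(e) ∈ C, the value of $s_e$ at such a point is at least $s_e(p_C)\,((I-\Gamma)\alpha)_C\ge0$. Hence G(τ,y) ⊂ K.

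The points of G(τ,y) that lie in X×{1} form a simplex Δ(τ,y) ⊂ X. If (τ,y) is not admissible, let Δ(τ,y) be a fixed point of X.

*(d) Points near z are covered.* Let τ be the type of z, and put

$$\Omega=\{u\in L:\ |s_e(u-z)|\le s_e(z)/2\ \text{ for all } e\in R\}.$$

For u ∈ Ω put $y_j=u_j/\zeta_j\in[\frac12,3]$, so that $u=\sum_C\lambda_Cp_C$. If π(e) = i ∈ C and j ∉ C, then (1) and (2) give

$$|a_{ej}|u_j\le\tfrac32\rho_{ij}|a_{ei}|z_i\le \frac{s_e(z)}{4n}.$$

Since $s_e(u)\ge s_e(z)/2$, it follows that

$$\lambda_Cs_e(p_C)\ge \frac{s_e(z)}4,\qquad \lambda_{C'}|s_e(p_{C'})|\le \frac{|C'|\,s_e(z)}{4n}\quad(C'\ne C).$$

Thus Γ is defined and $\Gamma_{CC'}\lambda_{C'}\le\lambda_C|C'|/n$. Summing over C′ ≠ C gives Γλ < λ in every entry. Since λ > 0, the pair (τ,y) is admissible, and u ∈ G(τ,y).

*(e) The list.* In the coordinates $v_j=(u_j-z_j)/z_j$, we have $\Omega=\{v:\|Av\|_\infty\le\frac12\}$. By Vaaler's theorem and (1), its volume is at least $\beta^{-1/2}$. Passing to the coordinates y does not decrease volume. So Ω occupies a fraction $\theta\ge3^{-n}/\beta$ of $[0,3]^d$.

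Let Y consist of the midpoints of $\nu=10n3^n\beta$ equal subintervals of [0,3]. For a convex subset of $[0,3]^d$, its share of $Y^d$ and its share of the volume differ by at most d/ν ≤ θ/10. To see this, replace integration by summation one coordinate at a time. Each line meets the set in an interval, so each replacement costs at most 1/ν.

Let 𝓕 list Δ(τ,y) for all types τ and all $y\in Y^n$, ignoring the coordinates of y after the first d. Let $\mathcal F_z$ consist of the entries where τ is the type of z and y represents a point of Ω. These make up between 0.9θ and 1.1θ of the entries of that type. With (3), this gives the stated bound on D.

An open halfspace containing z has the form {x : g(x,1) < 0} with g linear. As Ω is symmetric about z, we have g < 0 on at least half its volume. By (d), each grid point in this part gives a simplex that meets the halfspace. Their share of $\mathcal F_z$ is at least 0.4θ/(1.1θ) > 1/3. ∎

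### 3.2 Dense networks

For an arc set E, write $K(E)=\{x:x_i\le x_j\text{ for }(i,j)\in E\}$. Loops are always discarded. The sampling step in the next proof is in the style of Karger, Klein and Tarjan (1995).

**Proposition 3.** On N nodes, every cone K(E) is a union of $2^{O(N)}$ cones of the same form with at most 18N arcs each. Consequently, under network constraints X has a D-family with log D = O(N log log 4N).

**Proof:** We use induction, the case of at most one node being trivial. Fix z ∈ K(E), and rank the nodes by increasing $z_i$, breaking ties by index.

Given a node set U, scan the arcs (i,j) leaving each node i in increasing rank of j. Stop after the first head that lies in U, if there is one, and call it a(i). Let $E_1$ be the set of scanned arcs. If each node joins U independently with probability 1/4, then |U| has mean N/4 and $|E_1|$ has mean at most 4N. By Markov's inequality, some U has |U| ≤ N/2 and $|E_1|\le8N$. Fix such a U.

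Put $E'=\{(a(i),j):(i,j)\in E\setminus E_1\}$. For each head j of E′, let b(j) be the highest-ranked tail of an arc of E′ entering j. Put

$$E_2=\{(b(j),j): j\text{ a head of }E'\},\qquad E_3=\{(a,b(j)):(a,j)\in E'\}.$$

The point z satisfies the constraints of $E_1$, $E_2$ and $E_3$. These imply the constraints of E, because $x_i\le x_{a(i)}\le x_{b(j)}\le x_j$ for each unscanned arc. Also $|E_1|+|E_2|\le9N$, and $E_3$ has all its endpoints in U.

We now count the outcomes as z varies. Among subsets of E with the same out-degrees, $E_1$ is the unique minimizer of the sum of the ranks of the heads. That sum depends only on the in-degrees. So $E_1$ is determined by its two degree vectors, for which there are $2^{O(N)}$ choices.

The pair $(U,E_1)$ determines E′. Among subsets of E′ with the same in-degrees, $E_2$ is the unique maximizer of the sum of the ranks of the tails. So it too is determined by its degrees. Finally, E′ and $E_2$ determine $E_3$.

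There are thus $2^{O(N)}$ outcomes. For each, apply the induction to $E_3$ on U. The number of nodes halves at each level, so the exponents and the arc counts sum geometrically. This proves the first claim.

Intersect the cones with the box and discard empty pieces. Each piece has at most 20N inequalities, and Proposition 2 gives it a list. Repeat these lists until they have equal length, and concatenate them. This multiplies D by at most $2^{O(N)}$. ∎

### 3.3 The reduction

The last ingredient is a case of the ε-net theorem of Haussler and Welzl (1987). We include the usual argument to fix the size.

**Proposition 4.** Give positive weights to a finite list of simplices in ℝ^N. There are r = O(kN log(kN)) members such that any open halfspace missing all of them meets less than 1/k of the total weight.

**Proof:** Draw two independent samples of size r ≥ 8k according to the weights. Suppose the first misses a halfspace that meets at least 1/k of the weight. By Chebyshev's inequality, with probability at least 1/2 the second has at least r/(2k) members meeting that halfspace.

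A halfspace meets a simplex exactly when it contains a vertex. Halfspaces have VC dimension n, so they produce at most $(2rn+1)^n$ patterns on the 2r draws. Swap corresponding draws of the two samples at random. A pattern with at least r/(2k) members falls wholly in the second sample with probability at most $2^{-r/(2k)}$.

The first sample therefore fails with probability at most $2(2rn+1)^n2^{-r/(2k)}$. This is below 1 for some r of the stated order. ∎

Table I gives the procedure.

> **Reduction Procedure**
>
> **Step 1:** Take the D-family 𝓕 of Proposition 2, or of Proposition 3 for a network. Give each member weight 1. Pick x⁰ ∈ X and set $\gamma=\min_{x\in X}\{f(x^0)+\nabla f(x^0)\cdot(x-x^0)\}-1$.
>
> **Step 2:** [Subproblem] Choose r members as in Proposition 4. Solve (S) with their vertices as the points $v_i$, and set y = x(ξ).
>
> **Step 3:** [Optimality] Let H = {x : ∇f(y)·(x−y) < 0}. If H misses X, return y and STOP.
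>
> **Step 4:** [Reweighting] Multiply by k the weight of every member that meets H. GOTO Step 2.

Table I

**Proof of Theorem 1:** Each subproblem has at most rn = O(kN² log(kN)) variables. If the procedure stops, then y is feasible and satisfies the first-order condition, so it is optimal.

Let z be an optimal solution, and suppose Step 4 is executed T times. Each time, y is not optimal. Thus f(z) < f(y), and convexity gives z ∈ H. By Proposition 1, H misses all the chosen simplices. By Proposition 4, Step 4 at most doubles the total weight.

On the other hand, each H meets at least a third of $\mathcal F_z$. The members of $\mathcal F_z$ are therefore reweighted at least T/3 times on average. The inequality of arithmetic and geometric means gives

$$\frac{|\mathcal F|}{D}\,k^{T/3}\le\text{total weight}\le2^T|\mathcal F|.$$

Since k ≥ 64, we obtain T ≤ 6 log D/log k. The procedure solves T+1 subproblems, and Propositions 2 and 3 give the stated bounds. ∎

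## 4. Lower bounds on the number of subproblems

We use an adversary that decides on f as the subproblems arrive, as in Nemirovski and Yudin (1983). An answer is a triple (y,φ,g) of point, value and gradient. Two triples are *compatible* if

$$\varphi'>\varphi+g\cdot(y'-y)\quad\text{and}\quad\varphi>\varphi'+g'\cdot(y-y').$$

This condition survives small perturbations. Distinct triples of one differentiable strictly convex function satisfy it. The following converse is standard.

**Proposition 5.** Finitely many pairwise compatible triples are realized by a differentiable strongly convex function.

**Proof:** Take the maximum of the functions $\varphi_i+g_i\cdot(x-y_i)+\eta|x-y_i|^2$. For small η > 0, the i-th is strictly largest near $y_i$. Convolve with a smooth symmetric probability density of small support. Near every $y_i$ this adds the same constant, which we subtract. ∎

### 4.1 Subproblems of bounded size

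**Proposition 6.** Let $X=X_1\times\dots\times X_T$, where each $X_t$ is a polytope with more than one point. Suppose each permitted Q is a nonempty polytope, and no face of Q, including Q itself, has projection $X_t$ on block t for any t. Then T subproblems are needed in the worst case.

**Proof:** After t answers, the adversary holds a vector w supported on the first t blocks. Its minimizers over X form a face

$$Z=\{v_1\}\times\dots\times\{v_t\}\times X_{t+1}\times\dots\times X_T.$$

Distinct answers are compatible with one another, and each is compatible with (z,0,w) for every z ∈ Z. Initially w = 0.

Let t < T, let Q be the next set, and let $Q_w$ be its face minimizing w. The projection of $Q_w$ on block t+1 differs from $X_{t+1}$. Hence some linear function c of that block has different minimum values on $Q_w$ and $X_{t+1}$. After a small perturbation, c also has a unique minimizer $v_{t+1}$ on $X_{t+1}$. Let Z′ ⊂ Z be the corresponding face, and put w′ = w+εc.

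For small ε > 0, the minimizers of w′ on Q are those of c on $Q_w$, so none lies in Z′. By compactness, we may also assume that all (z,0,w′), z ∈ Z′, are compatible with the old answers. Fix z⁰ ∈ Z′, and let ψ be the maximum of

$$w'\cdot(x-z^0)+\eta\,\mathrm{dist}(x,Z')^2\quad\text{and all}\quad \varphi_i+g_i\cdot(x-y_i)+\eta|x-y_i|^2 .$$

For small η > 0, the first function is strictly largest on Z′, and the function with index i is strictly largest at $y_i$.

Let y minimize ψ on Q, and let g be a subgradient at y with g·(x−y) ≥ 0 on Q. Answer (y,ψ(y),g). Since ψ has gradient w′ on Z′, we have y ∉ Z′. If $y=y_i$, the answer repeats an old one.

Otherwise ψ is not affine on $[y_i,y]$, being strictly convex near $y_i$. Nor is it affine on [z,y] for z ∈ Z′, since that would give ψ(y) = w′·(y−z) and hence dist(y,Z′) = 0. So both subgradient inequalities are strict on each of these segments. This is the required compatibility.

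After fewer than T answers, Z has more than one point. By Proposition 5, each of them is the unique optimum of some f that produces all the answers. ∎

**Proof of Theorem 2(a):** Let X be a product of N/2 polygons with q sides. Group them into as many blocks as possible, each with at least $\lfloor\log_qM\rfloor+1$ polygons. Each block has more than M vertices, and it is not centrally symmetric because q is odd. A projection of a face of a permitted Q has at most M vertices or is centrally symmetric. So Proposition 6 applies.

For q = 3, take the chain $x_1\le\dots\le x_N$ with $x_{2i-1},x_{2i}\in[i-1,i]$. Its feasible set is a product of triangles. ∎

### 4.2 Contraction subproblems

Consider the following game on an index set J of size n ≥ 1. A query is a set I ⊂ J. Its answer must *fit* I, meaning that y vanishes on I and g vanishes off I. Distinct answers must be compatible. A triple (z,φ,w) is *optimal* if z, w ≥ 0 and z·w = 0. For all these triples, compatibility reads

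$$\varphi'>\varphi+g\cdot y',\qquad\varphi>\varphi'+g'\cdot y. \tag{4}$$

Let t(n) be the largest number of queries the adversary can always answer while leaving two optimal triples with different z, each compatible with all answers.

The next proof spends coordinates to answer queries and then recovers most of them. This plan is due to Schurr and Szabó (2004), for unique sink orientations. Much stronger bounds are known for such orientations (Baligács, Disser and Mosis (2026)). Here, however, the answers are numerical and must come from one convex function.

**Proposition 7.** t(n) = Ω(n^{4/3}/log n).

**Proof:** Let n be large and $p=\lfloor(n/4)^{1/3}\rfloor$. We show how to answer p queries and then restart the game on n − O(log n) indices. Repeating this until about n/2 indices remain proves the claim. Repeated queries receive their old answers.

*(a) The first p queries.* Keep a set L ⊂ J, initially empty. The answer to the j-th distinct query $I_j$ will satisfy two conditions.

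1. $\varphi_j\ne0$, the supports of $y_j$ and $g_j$ are exactly $J\setminus I_j$ and $I_j$, and their nonzero entries outside L are negative.
2. If $\varphi_j>0$, then $|I_j|\ge n/2-(j-1)p^2$. If $\varphi_j<0$, the same bound holds for $|J\setminus I_j|$.

Let $I=I_j$ be new. Choose S ⊂ J∖L, with |S| ≤ 2(j−1), that meets each of the sets $I_i\setminus I$ and $I\setminus I_i$ (i < j) not contained in L. Add S to L. Then |L| ≤ p², and $I\cap L\ne I_i\cap L$ for every i < j.

Restrict the old answers to L. They remain compatible, since the terms removed from the right sides of (4) are nonnegative. Realize them on $\mathbb R^L$ by Proposition 5, and minimize the resulting function subject to y = 0 on I∩L. Extending by zeros gives a triple (y,φ,g) that fits I. By condition 1 it differs from each restricted answer, so it is compatible with each. Being supported on L, it is compatible with the full answers too.

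Adjust this triple in two cases, taking ε > 0 small and λ large.

* If |I| < n/2, φ ≥ 0, and S meets $I_i\setminus I$ whenever $\varphi_i>0$, replace (y,φ) by $(\lambda\mathbf 1_{S\setminus I},-\varepsilon)$.
* If |I| ≥ n/2, φ ≤ 0, and S meets $I\setminus I_i$ whenever $\varphi_i<0$, replace (φ,g) by $(\varepsilon,\lambda\mathbf 1_{S\cap I})$.

In the first case, lowering φ preserves $\varphi_i>\varphi+g\cdot y_i$. The other requirement is $-\varepsilon>\varphi_i+\lambda g_i\cdot\mathbf 1_{S\setminus I}$. It holds because the inner product is nonpositive, and is negative when $\varphi_i>0$. The second case is symmetric. Finally, perturb the triple slightly to obtain condition 1.

To check condition 2, suppose |I| < n/2 and the final φ is positive. Then no adjustment was made, so $I_i\setminus I\subset L$ for some i with $\varphi_i>0$. Hence $|I|\ge|I_i|-p^2$. The case |I| ≥ n/2 and φ < 0 is symmetric, and the other cases are immediate.

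*(b) Restarting.* By condition 2, we have $|I_j\setminus L|\ge n/2-p^3\ge n/4$ when $\varphi_j>0$. Likewise $|(J\setminus I_j)\setminus L|\ge n/4$ when $\varphi_j<0$. Greedy selection gives disjoint sets Z, W ⊂ J∖L of size O(log n), such that Z meets all sets of the first kind and W meets all sets of the second. For large λ, (4) shows that

$$(z,0,w)=(\lambda\mathbf 1_Z,\,0,\,\lambda\mathbf 1_W)$$

is compatible with every answer. Realize this triple and the answers by a function ψ.

If a query I meets Z or fails to contain W, answer it by minimizing ψ subject to y = 0 on I. All earlier queries are of this kind, and their answers are unchanged. These answers are compatible with (z,0,w), since that triple does not fit I.

For any other query, play the game on J′ = J∖(Z∪W) with the query I∩J′. Convert each triple (y′,φ′,g′) of that game into

$$(z+\eta y',\ \eta^2\varphi',\ w+\eta g').$$

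Converted answers fit their queries, and optimal triples remain optimal. The conversion multiplies both sides of (4) by η², so it preserves compatibility. A strategy for a bounded number of queries involves finitely many triples. Hence one small η > 0 makes all converted triples compatible with all answers taken from ψ. ∎

**Proof of Theorem 2(b):** Put n = N−1. Use the chain $x_1\le\dots\le x_N$ and objectives

$$f(x)=x_1^2+\psi(x_2-x_1,\dots,x_N-x_{N-1}).$$

The strategy of Proposition 7 involves finitely many points. Choose bounds so wide that all corresponding vectors x with $x_1=0$ lie inside the box. Contracting the arcs in I is then the query I, and an optimal triple gives the optimum of (P). By Proposition 5, two different optima remain possible after t(n) subproblems. ∎

## 5. Concluding Remarks

For nonseparable objectives, the kind of subproblem decides whether a count of N can be reached. Contraction subproblems require a superlinear number on a chain. Subproblems (S) of size $N^{2+\varepsilon}$ achieve a sublinear number on every network. This covers the network constraints that Tang (1988) proposed for future study, as well as objectives that are not strictly convex.

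The transformed objective in (S) can be avoided at a polynomial cost. Minimize $f\big(v_1+\sum_{i\ge2}\xi_i(v_i-v_1)\big)$ over $[0,1]^{M-1}$. If $\sum\xi_i\le1$, the result minimizes f over the convex hull. Otherwise the segment from an optimal weight vector to ξ crosses $\sum\xi_i=1$ at a point that is no worse, so $v_1$ can be discarded. At most M such problems therefore replace one subproblem (S).

Two questions remain. The first is whether the factor log log N can be removed. The second is whether the subproblems can be selected in polynomial time. The list 𝓕 is finite but very large, so Theorem 1 bounds the number and size of the subproblems and does not give a polynomial running time.
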